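# Ambiguous Probabilistic Programs with Outcome-Dependent Likelihood Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ambiguous chance constrained program (CCP) is known to reduce to one pure CCP when the constraints on the likelihood ratio (LR) treat all outcomes alike. We remove this symmetry. Our ambiguity sets are given by a band and $m\ge1$ convex expected constraints on the LR. These may depend on the outcome, so moment information and divergence balls with different centers are allowed. Under a Slater condition, the ambiguous chance constraint is exactly a disjunction of pure constraints under reweighted measures. Up to a relative error $\varepsilon$ in the confidence level, $(C/\varepsilon)^{m+1/2}$ of them suffice, where $C$ is an absolute constant and the list does not depend on the loss function. The measures can be taken to be probability distributions if the LRs are uniformly integrable. For every level $\beta\le1/2$, some ambiguity sets require $(c/\varepsilon)^{m+1/2}$ constraints, with $c>0$ absolute, so the exponent is optimal. For a fixed set with bounded band and bounded integrands, the optimal exponent is $(m+1)/2$.

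## 1 Introduction

Many decision models control the probability that a loss exceeds a threshold (Prékopa 2003). Let $x\in X$ be a decision, let $\xi\in\Xi$ be a random vector with nominal distribution $P_0$, and let $H(x,\xi)$ be a loss that is measurable in $\xi$. Write $A_x=\{\xi:H(x,\xi)>0\}$. The probability minimization problem (PM) minimizes $P_0(A_x)$. The chance constrained program (CCP) minimizes a cost $h(x)$ subject to $P_0(A_x)\le\beta$, where $\beta\in(0,1)$ is called the confidence level.

When the distribution is only known to lie in an ambiguity set $\mathbb P$, one replaces $P_0(A)$ by $v(A)=\sup_{P\in\mathbb P}P(A)$. This gives the ambiguous PM

$$\underset{x\in X}{\text{minimize}}\quad v(A_x)\tag{1}$$

and the ambiguous CCP

$$\underset{x\in X}{\text{minimize}}\quad h(x)\qquad\text{subject to}\quad v(A_x)\le\beta .\tag{2}$$

Hu, Hong and So (2013) studied sets defined through the likelihood ratio (LR) $L=dP/dP_0$, with a constant band $a\le L\le b$ and $m$ divergence constraints $\mathrm E_{P_0}[\phi_i(L)]\le\eta_i$. Their Theorems 3 and 4 show that (1) is solved by the pure PM, and that (2) is one pure CCP with a rescaled level. Jiang and Guan (2016) obtained the latter reduction for one $\phi$-divergence. Tseng et al. (2016) and Heinlein et al. (2024) developed it for scenario methods. The most general version we know is that of Shapiro (2017), which covers law invariant ambiguity sets.

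All these results need $v(A)$ to be a function of $P_0(A)$. This generally fails once a mean is known, or once two data sources supply two divergence balls. Duality for such sets is well understood. For instance, Breuer and Csiszár (2016) treat outcome-dependent convex integrals, and Şen et al. (2026) study intersections of ambiguity sets. We are not aware of a result that determines how many pure programs are needed in place of (2).

This paper answers that question when the band and the $m\ge1$ convex integrands may depend on $\xi$. We assume a Slater condition throughout.

First, the constraint in (2) is exactly a disjunction of constraints $\nu_\theta(A_x)\le\gamma_\theta$, where the $\nu_\theta$ are measures indexed by a compact subset of $\Re^{m+1}$. In the setting of Hu, Hong and So, every $\nu_\theta$ is a multiple of $P_0$, and their theorems follow.

Our main result is that, up to a relative error $\varepsilon$ in $\beta$, at most $(6000/\varepsilon)^{m+1/2}$ members of the disjunction are needed. This bound does not involve $\beta$, $P_0$, the dimension of $\xi$, the integrands or the Slater margin. For uniformly integrable LRs, ordinary chance constraints suffice, with $12000$ in place of $6000$. Conversely, for $\beta\le1/2$, a band with $m$ moment inequalities can require $(2200\varepsilon)^{-(m+1/2)}$ pure programs, whatever measures they use. For a fixed set with bounded band and integrands, the optimal exponent drops to $(m+1)/2$, with constants depending on the set and on $\beta$.

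Enumerating dual variables to obtain nominal problems is an idea of Bertsimas and Sim (2003) in robust 0-1 optimization. Poss (2018), Elbassioni (2019) and Goerigk et al. (2019) extended it, exactly or approximately, to polytopes with a fixed number of budget constraints. We borrow this idea. Our problem has $m+1$ multipliers, so a grid would suggest the exponent $m+1$. The new steps are a covering of the multipliers by rays that needs no conditioning assumption, a concavity property that saves a factor $\varepsilon^{-1/2}$ along each ray, and constructions showing that nothing more can be saved.

No structure is imposed on $X$, $h$ or $H$, so joint chance constraints are included. We count pure programs, and do not address the cost of constructing or solving them. Law invariant sets that need infinitely many constraints are outside our class.

Section 2 proves the reductions. Section 3 treats particular ambiguity sets and gives the lower bounds, and Section 4 concludes. The longer proofs are in the Appendix.

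## 2 Ambiguous Probabilistic Programs

Expectations are taken under $P_0$. Let $a,b:\Xi\to[0,\infty]$ be measurable. For $i=1,\dots,m$, let $\phi_i:\Xi\times[0,\infty)\to(-\infty,\infty]$ be jointly measurable, and convex and lower semicontinuous in its second argument. Each $\phi_i$ is either nonnegative, as for a divergence, or linear, $\phi_i(\xi,t)=f_i(\xi)t$, as for a moment. Split the indices into sets $I$ and $J$, with $\phi_i$ linear for $i\in J$. Define

$$T(\xi)=\{t\in[0,\infty):a(\xi)\le t\le b(\xi),\ \phi_i(\xi,t)<\infty\text{ for all }i\}.$$

Let $\mathcal C$ be the convex set of functions $L$ such that $L(\xi)\in T(\xi)$ a.s. and $L$ and all $\phi_i(\xi,L)$ are integrable. For $(u_0,u)\in\Re^{m+1}$, put

$$\mathbb L(u_0,u)=\{L\in\mathcal C:\mathrm E[L]=u_0,\ \ \mathrm E[\phi_i(\xi,L)]\le u_i\ (i\in I),\ \ \mathrm E[\phi_i(\xi,L)]=u_i\ (i\in J)\}.$$

The ambiguity set is $\mathbb L=\mathbb L(1,\eta)$, so that $v(A)=\sup_{L\in\mathbb L}\mathrm E[\mathbb 1_AL]$.

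**Assumption 1.** *We have $m\ge1$, and $(1,\eta)$ is an interior point of $U=\{(u_0,u):\mathbb L(u_0,u)\ne\emptyset\}$.*

The sets of Hu, Hong and So satisfy this when $a<1<b$ and all $\eta_i>0$, as constant functions $L$ near $1$ show. Their $\phi_i$ become nonnegative after a multiple of $t-1$ is subtracted.

### 2.1 Worst-Case Probability Function

For $\theta=(\lambda,\alpha)\in\Re\times\Re^m$ and an event $A$, define

$$F(A,\theta)=\sup_{L\in\mathcal C}\Big\{\mathrm E[\mathbb 1_AL]+\lambda(\mathrm E[L]-1)-\sum_i\alpha_i\big(\mathrm E[\phi_i(\xi,L)]-\eta_i\big)\Big\},$$

$$\Psi(\xi,s,\alpha)=\sup_{t\in T(\xi)}\Big\{st-\sum_i\alpha_i\phi_i(\xi,t)\Big\}.$$

Let $G(\theta)=F(\emptyset,\theta)$ and $\Lambda=\{\theta:\alpha_i\ge0\text{ for }i\in I\}$. The function $\Psi$ is convex and positively homogeneous in $(s,\alpha)$, and nondecreasing in $s$. The next lemma is standard duality, and is proved in the Appendix.

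**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) $F(A,\theta)=\mathrm E[\Psi(\xi,\mathbb 1_A+\lambda,\alpha)]+\alpha^T\eta-\lambda$ for all $\theta$.*

*(b) $v(A)=\min_{\theta\in\Lambda}F(A,\theta)$, and the minimum is attained.*

*(c) $G$ is convex, lower semicontinuous and positively homogeneous. There is $c_0>0$ with $G(\theta)\ge c_0\|\theta\|$ on $\Lambda$. For $\theta,\theta'\in\Lambda$,*

$$G(\theta)\le F(A,\theta),\qquad F(A,\theta+\theta')\le F(A,\theta)+G(\theta').\tag{3}$$

Hence $K=\{\theta\in\Lambda:G(\theta)\le\beta\}$ is compact and convex, and contains $0$. If $G(\theta)<\infty$, then $\Psi(\cdot,\lambda,\alpha)$ is integrable, and we define

$$w_\theta(\xi)=\Psi(\xi,1+\lambda,\alpha)-\Psi(\xi,\lambda,\alpha)\in[0,\infty],\qquad\nu_\theta(A)=\mathrm E[\mathbb 1_Aw_\theta].$$

**Theorem 1.** *Suppose that Assumption 1 holds. Then, for every event $A$,*

$$v(A)=\min\{G(\theta)+\nu_\theta(A):\theta\in\Lambda,\ G(\theta)<\infty\}.$$

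*If $v(A)\le\beta$, every minimizer lies in $K$.*

*Proof.* Since $\mathbb 1_A$ takes two values, Lemma 1(a) gives $F(A,\theta)=G(\theta)+\nu_\theta(A)$ whenever $G(\theta)<\infty$. Now apply Lemma 1(b) and (3). □

This is the computation in equation (13) of Hu, Hong and So, with a weight that is no longer constant. Our task is to replace $K$ by a small set that serves all events at once. We need two lemmas. The first covers a convex body by short segments of rays issuing from one point.

**Lemma 2.** *Let $m\ge1$, let $K\subset\Re^{m+1}$ be compact and convex with $0\in K$, and let $e\in\Re^{m+1}$ and $\delta\in(0,1]$. There is a set $Z$ of at most $120(384/\delta)^m$ points such that, for every $\theta\in K$, some $z\in Z$ and $\sigma\in[1,2]$ satisfy $z/\sigma-e\in\theta+\delta K$.*

The proof is in the Appendix. The second lemma is a form of the sandwich bound for convex functions of one variable (Rote 1992).

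**Lemma 3.** *Let $g:[1,2]\to[0,\infty]$ be lower semicontinuous and not identically infinite. Let $\bar q>0$ and let $n\ge1$ be an integer. There is a set $\Sigma$ of at most $2n$ points, on which $g$ is finite, such that for every $q\in[0,\bar q]$,*

$$\min_{\sigma\in\Sigma}\{g(\sigma)-q\sigma\}\le\min_{\sigma\in[1,2]}\{g(\sigma)-q\sigma\}+\frac{\bar q}{4n^2}.$$

*Proof.* Choose a minimizer $\sigma(q)$ for each $q$. Adding two optimality inequalities shows that $\sigma(q)$ is nondecreasing. The numbers $q/\bar q+\sigma(q)$ lie in $[1,3]$. Split this interval into $2n$ pieces of length $1/n$. For each piece that is hit, choose one $q'$ that hits it and put $\sigma(q')$ in $\Sigma$.

If $q$ and $q'$ hit the same piece, then $|q-q'|/\bar q+|\sigma(q)-\sigma(q')|\le1/n$. By optimality of $\sigma(q')$, using it in place of $\sigma(q)$ costs at most $(q-q')(\sigma(q)-\sigma(q'))\le\bar q/(4n^2)$. □

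**Theorem 2.** *Suppose that Assumption 1 holds, and let $\beta,\varepsilon\in(0,1)$. There is a set $\Theta\subset\Lambda$ of at most $(6000/\varepsilon)^{m+1/2}$ points, on which $G$ is finite, such that every event $A$ with $v(A)\le\beta$ satisfies*

$$v(A)\le\min_{\theta\in\Theta}\{G(\theta)+\nu_\theta(A)\}\le v(A)+\varepsilon\beta.\tag{4}$$

*Proof.* Let $e=(1,0,\dots,0)$, $\delta=\varepsilon/2$ and $n=\lceil\varepsilon^{-1/2}\rceil$. Take $Z$ from Lemma 2. For each $z\in Z\cap\Lambda$, put $g_z(\sigma)=G(z-\sigma e)$ on $[1,2]$. Discard $z$ if $g_z\equiv\infty$. Otherwise take $\Sigma_z$ from Lemma 3 with $\bar q=2\beta$. Let $\Theta$ consist of the points $z/\sigma-e$ with $\sigma\in\Sigma_z$. Then

$$|\Theta|\le120(768/\varepsilon)^m\cdot4\varepsilon^{-1/2}\le(6000/\varepsilon)^{m+1/2}.$$

The first inequality in (4) follows from Theorem 1. For the second, let $\theta^*\in K$ minimize $F(A,\cdot)$. Lemma 2 gives $z=(\kappa,\alpha)\in Z$ and $\sigma_0\in[1,2]$ with $z/\sigma_0-e\in\theta^*+\delta K$. In particular $z\in\Lambda$. By (3),

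$$u:=F(A,z/\sigma_0-e)\le v(A)+\delta\beta\le2\beta .$$

Since $u$ is finite, so is $g_z(\sigma_0)$, and $\Psi(\xi,\kappa,\alpha)$ is finite a.s. on $A$. We may therefore define

$$\Gamma(\sigma)=\mathrm E\big[\mathbb 1_A\big(\Psi(\xi,\kappa,\alpha)-\Psi(\xi,\kappa-\sigma,\alpha)\big)\big],\qquad\sigma\ge0 .$$

By homogeneity, whenever $g_z(\sigma)<\infty$,

$$\sigma F(A,z/\sigma-e)=g_z(\sigma)+\Gamma(\sigma).\tag{5}$$

The function $\Gamma$ is concave and nondecreasing, with $\Gamma(0)=0$. By (5), $\Gamma(\sigma_0)\le u\sigma_0$. Hence $\Gamma$ is finite and has a supergradient $p$ at $\sigma_0$ with $0\le p\le\Gamma(\sigma_0)/\sigma_0\le u$.

Set $q=u-p\in[0,2\beta]$. Substituting $\Gamma(\sigma)\le\Gamma(\sigma_0)+p(\sigma-\sigma_0)$ into (5) gives

$$\sigma\big(F(A,z/\sigma-e)-u\big)\le[g_z(\sigma)-q\sigma]-[g_z(\sigma_0)-q\sigma_0].$$

For some $\sigma\in\Sigma_z$, the right side is at most $\beta/(2n^2)\le\varepsilon\beta/2$. Since $\sigma\ge1$, the corresponding point of $\Theta$ has $F(A,\cdot)\le u+\varepsilon\beta/2\le v(A)+\varepsilon\beta$. □

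The two terms of the exponent come from different steps. There are of order $\varepsilon^{-m}$ rays. Along a ray, the event matters only through the slope $q$, so of order $\varepsilon^{-1/2}$ points serve every event.

### 2.2 Ambiguous Probability Minimization

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) If (1) has an optimal solution $x^*$, there is $\theta^*$ such that $x^*$ minimizes $\nu_{\theta^*}(A_x)$ over $X$, and every minimizer of that function solves (1).*

*(ii) If $v(A_x)\le\beta$ for some $x\in X$, and $\Theta$ is as in Theorem 2, then $\min_{\theta\in\Theta}\{G(\theta)+\inf_{x\in X}\nu_\theta(A_x)\}$ exceeds the optimal value of (1) by at most $\varepsilon\beta$, and is never below it.*

*Proof.* Let $\theta^*$ attain the minimum in Theorem 1 for $A_{x^*}$. For every $x\in X$,

$$G(\theta^*)+\nu_{\theta^*}(A_x)\ge v(A_x)\ge v(A_{x^*})=G(\theta^*)+\nu_{\theta^*}(A_{x^*}).$$

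This proves (i). Part (ii) follows from Theorem 1 and (4) by taking infima over $x$. □

Thus a pure PM still solves the ambiguous one, but its measure is reweighted in a way that depends on the problem.

### 2.3 Ambiguous Chance Constrained Program

A *pure constraint* has the form $\nu(A)\le\gamma$, where $\nu$ is a measure with values in $[0,\infty]$ and $\gamma\in[0,\infty)$. It is *ordinary* if $\nu$ is a probability distribution. A finite list of pure constraints is an *$\varepsilon$-reduction* at level $\beta$ if, for all events $A$,

$$v(A)\le(1-\varepsilon)\beta\ \Longrightarrow\ A\text{ satisfies some member of the list}\ \Longrightarrow\ v(A)\le\beta .$$

Given such a list, solve one pure program per member and keep the best solution. That solution is feasible for (2), and costs no more than the optimal value of (2) at level $(1-\varepsilon)\beta$. The same list works for all $X$, $h$ and $H$.

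**Theorem 4.** *Suppose that Assumption 1 holds, and let $\beta,\varepsilon\in(0,1)$.*

*(i) Problem (2) is equivalent to*

$$\underset{x\in X,\ \theta\in K}{\text{minimize}}\quad h(x)\qquad\text{subject to}\quad\nu_\theta(A_x)\le\beta-G(\theta).\tag{6}$$

*(ii) Some list of at most $(6000/\varepsilon)^{m+1/2}$ of the constraints in (6) is an $\varepsilon$-reduction.*

*(iii) If $\mathbb L$ is uniformly integrable, there is an $\varepsilon$-reduction with at most $(12000/\varepsilon)^{m+1/2}$ ordinary constraints, whose distributions have bounded densities with respect to $P_0$.*

*Proof.* Part (i) follows from Theorem 1. For (ii), use $\theta\in\Theta\cap K$ with $\Theta$ from Theorem 2.

For (iii), take $\Theta$ with accuracy $\varepsilon/2$. By uniform integrability, there is $M>0$ such that $P_0(B)\le\beta/M$ implies $v(B)\le\varepsilon\beta/2$. Use the constraints

$$\mathrm E[\mathbb 1_A\min(w_\theta,M)]\le(1-\varepsilon/2)\beta-G(\theta),\qquad\theta\in\Theta,$$

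omitting those with a negative right side. By (4), every event with $v(A)\le(1-\varepsilon)\beta$ satisfies one of them.

Conversely, suppose that $A$ satisfies the constraint indexed by $\theta$. Theorem 1 gives $v(A\cap\{w_\theta\le M\})\le(1-\varepsilon/2)\beta$. Also $P_0(A\cap\{w_\theta>M\})\le\beta/M$. Subadditivity of $v$ now gives $v(A)\le\beta$. Since $v(\Xi)=1>\beta$, none of these weights vanishes a.s., and each can be normalized to a density. □

When $\nu_\theta$ is finite, the constraint in (6) is the ordinary constraint $Q_\theta(A_x)\le\bar\beta_\theta$, where

$$Q_\theta=\frac{\nu_\theta}{\nu_\theta(\Xi)},\qquad\bar\beta_\theta=\frac{\beta-G(\theta)}{\nu_\theta(\Xi)}\le\beta .\tag{7}$$

The inequality follows from $G(\theta)+\nu_\theta(\Xi)\ge v(\Xi)=1$. If $b$ is integrable, all $\nu_\theta$ are finite because $w_\theta\le b$.

If $a$, $b$ and the $\phi_i$ do not depend on $\xi$, then $w_\theta$ is constant. The constraints in (6) are then nested bounds on $P_0(A_x)$, and $\sup_{\theta\in K}\bar\beta_\theta$ is the rescaled level in Theorem 4 of Hu, Hong and So. Here $\bar\beta_\theta=0$ if $w_\theta=\infty$. The supremum is attained because the sets $\{\theta\in K:G(\theta)+qw_\theta\le\beta\}$, $q\in(0,1)$, are compact and nested.

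## 3 Ambiguity Set

We now ask whether the lists can be shortened, and what the distributions $Q_\theta$ look like.

### 3.1 Band Ambiguity Set with Moment Constraints

Linear constraints already attain the bound of Theorem 4. This remains true if each member of the list may be a *finite system* of pure constraints, all to be satisfied together.

**Theorem 5.** *Let $m\ge1$, $\beta\in(0,1/2]$ and $\varepsilon\in(0,1)$. There is an ambiguity set satisfying Assumption 1, given by a bounded band and $m$ moment inequalities with bounded $f_i$, for which every $\varepsilon$-reduction has at least $(2200\varepsilon)^{-(m+1/2)}$ members. This holds even when the members are finite systems. If $b$ may be unbounded, one ambiguity set works for all $\varepsilon$.*

The proof, in the Appendix, constructs many events with $v(A)\le(1-\varepsilon)\beta$. Any system that admits two of them also admits an event halfway between them, and that event has worst-case probability above $\beta$. Similar midpoint arguments bound the sizes of integer programming formulations (Kaibel and Weltge 2015).

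The bounded set in Theorem 5 changes with $\varepsilon$. For a fixed bounded set, the exponent is smaller.

**Theorem 6.** *(i) Suppose that Assumption 1 holds and that $\sup_{t\in T(\xi)}\{t+\sum_i|\phi_i(\xi,t)|\}$ is integrable. For each $\beta\in(0,1)$ there are $\varepsilon$-reductions with $O(\varepsilon^{-(m+1)/2})$ ordinary constraints. The constant depends on the ambiguity set and on $\beta$.*

*(ii) For $m\ge1$ and $\beta\in(0,1/2]$, there is such a set, with a bounded band and bounded moment functions, for which every $\varepsilon$-reduction has at least $(13200\,m\varepsilon)^{-(m+1)/2}$ members, for all $\varepsilon\in(0,1)$. Finite systems are again allowed.*

Both parts are proved in the Appendix.

### 3.2 Kullback-Leibler Balls with Different Centers

Let $a=0$ and $b=\infty$. Suppose that the first $n\ge1$ constraints bound the Kullback-Leibler divergence of $P$ from distributions $P_1,\dots,P_n$, which have positive densities $\ell_i$ with respect to $P_0$. That is, $\phi_i(\xi,t)=t\log(t/\ell_i(\xi))-t+\ell_i(\xi)$ for $i\le n$. Suppose that the other constraints are linear.

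**Corollary 1.** *Suppose that Assumption 1 holds for this set, and let $\beta,\varepsilon\in(0,1)$. There is an $\varepsilon$-reduction with at most $(12000/\varepsilon)^{m+1/2}$ ordinary constraints. Their levels are at most $\beta$, and their densities are proportional to*

$$\prod_{i\le n}\ell_i^{\pi_i}\,\exp\Big(-\sum_{j>n}\gamma_jf_j\Big),\qquad\pi_i\ge0,\quad\sum_{i\le n}\pi_i=1,\quad\gamma_j\in\Re .$$

*Proof.* Take $\Theta$ with accuracy $\varepsilon/2$. The point $\theta_0$ with $\alpha_1=1$ and all other coordinates zero has $G(\theta_0)=\eta_1$. By (3), we may add a small positive multiple of $\theta_0$ to every point of $\Theta$ and retain accuracy $\varepsilon$. Then $\bar\alpha=\sum_{i\le n}\alpha_i>0$ throughout $\Theta$, and direct maximization gives

$$\Psi(\xi,s,\alpha)=\bar\alpha\,e^{s/\bar\alpha}\prod_{i\le n}\ell_i^{\alpha_i/\bar\alpha}\exp\Big(-\sum_{j>n}\frac{\alpha_j}{\bar\alpha}f_j\Big)-\sum_{i\le n}\alpha_i\ell_i .$$

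So $w_\theta$ has the stated form, and it is integrable because $G(\theta)<\infty$. Now apply (7) to $\theta\in\Theta\cap K$. □

If the $P_i$ are nondegenerate Gaussians and the $f_j$ are polynomials of degree at most two, every distribution in the list is Gaussian. If in addition $\beta\le1/2$ and $H$ is affine in each of its arguments, every member is second-order cone representable.

## 4 Conclusions

The reduction of ambiguous to pure probabilistic programs does not require symmetry of the LR constraints. Under a Slater condition, it holds with a disjunction of reweighted constraints in place of a single rescaled one. For $m\ge1$ expected constraints and $\beta\le1/2$, the worst-case length of an $\varepsilon$-reduction lies between $(c/\varepsilon)^{m+1/2}$ and $(C/\varepsilon)^{m+1/2}$, with absolute constants $c$ and $C$. We have not tried to optimize these constants.

## A Appendix

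### A.1 Proof of Lemma 1

(a) This is the usual interchange of supremum and expectation (Rockafellar and Wets 1998, Chapter 14). Fix $L^\circ\in\mathcal C$. For rational $r\ge0$ and integer $n$, let $L_{r,n}(\xi)=r$ if $r\in T(\xi)$ and $\sum_i|\phi_i(\xi,r)|\le n$, and let $L_{r,n}(\xi)=L^\circ(\xi)$ otherwise. These functions belong to $\mathcal C$. Together with $L^\circ$, their values are dense in the interval $T(\xi)$, on which each $\phi_i(\xi,\cdot)$ is continuous.

Hence $\Psi(\xi,\mathbb 1_A+\lambda,\alpha)$ is a.s. the supremum of the integrand over this countable family. The set $\mathcal C$ is closed under pasting along finite measurable partitions, so every finite maximum is realized by a member of $\mathcal C$. Monotone convergence gives "$\ge$" in (a), and "$\le$" holds pointwise.

(b) Clearly $v(A)\le F(A,\theta)$ on $\Lambda$. The function $V(u_0,u)=\sup_{L\in\mathbb L(u_0,u)}\mathrm E[\mathbb 1_AL]$ is concave on the convex set $U$, with $0\le V\le u_0$. It therefore has a supergradient $(-\lambda,\alpha)$ at the interior point $(1,\eta)$. Since $V$ is nondecreasing in $u_i$ for $i\in I$, we have $\theta=(\lambda,\alpha)\in\Lambda$. The supergradient inequality at $u_0=\mathrm E[L]$, $u_i=\mathrm E[\phi_i(\xi,L)]$, for each $L\in\mathcal C$, gives $F(A,\theta)\le v(A)$.

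(c) The function $G$ is a supremum of linear functions. On $\Lambda$ it equals $\sup_{(u_0,u)\in U}\{\lambda(u_0-1)-\alpha^T(u-\eta)\}$, which is at least $c_0\|\theta\|$ by Assumption 1. The inequalities (3) follow from $L\ge0$ and subadditivity of suprema. □

### A.2 Proof of Lemma 2

Let $k=\dim K$, and measure volume in the span of $K$. If $k=0$, take $Z=\{e\}$. Otherwise, Fubini's theorem gives

$$\int_K\operatorname{vol}(K\cap(2g-K))\,dg=2^{-k}\operatorname{vol}(K)^2 .$$

So, as in Stein (1956), there is $g\in K$ such that $B=(K-g)\cap(g-K)$ has volume at least $2^{-k}\operatorname{vol}(K)$. Put $D=K-K$. Rogers and Shephard (1957) proved that $\operatorname{vol}(D)\le\binom{2k}{k}\operatorname{vol}(K)$. Thus $\operatorname{vol}(D)\le8^k\operatorname{vol}(B)$.

The sets $B\subset D$ are unit balls of norms $|\cdot|_B\ge|\cdot|_D$. Call a set *separated* if its pairwise $B$-distances are at least $\delta$. A *net* of a set is a maximal separated subset, so every point of the set is within $B$-distance $\delta$ of the net. Comparing volumes shows that, for $s\ge\delta$,

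$$\text{a separated subset of }c+sD\text{ has at most }(24s/\delta)^k\text{ points.}\tag{8}$$

Given $\theta\in K$, let $y=\theta+e+\delta g$. Then $y\in e+2D$ and $y+\delta B\subset\theta+e+\delta K$. It suffices to find $z$ and $\sigma$ with $z/\sigma\in y+\delta B$. If $k\le m$, take a net of $e+2D$ and $\sigma=1$. By (8) it has at most $(48/\delta)^m$ points.

Now let $k=m+1$. We claim that, for $s\ge\delta$ and $\rho>0$,

$$\text{a separated subset of }\{|z|_D=\rho\}\cap(c+sD)\text{ has at most }48(48s/\delta)^m\text{ points.}\tag{9}$$

Indeed, replace each point $z$ by the points $(1+j\delta/\rho)z$, $j=0,\dots,\lfloor s/\delta\rfloor$. The resulting set is separated, lies in $c+2sD$, and is at least $s/\delta$ times as large. Hence (8) gives (9).

*Case $|e|_D\ge6$.* Put $\rho=|e|_D+2$, and let $Z$ be a net of $\{|z|_D=\rho\}\cap(e+6D)$. By (9), $|Z|\le48(288/\delta)^m$. We have $\rho-4\le|y|_D\le\rho$ and $\rho\ge8$. So $\sigma=\rho/|y|_D\in[1,2]$ and $\sigma y\in e+6D$. Some $z\in Z$ lies in $\sigma y+\delta B$, and then $z/\sigma\in y+\delta B$.

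*Case $|e|_D<6$.* Here $|y|_D<8$. Let $Z$ be the union of a net of $\delta D$ and nets of the spheres $\{|z|_D=\rho\}$ for all $\rho\in\{8,4,2,\dots\}$ exceeding $\delta$. If $|y|_D\le\delta$, use the first net with $\sigma=1$. Otherwise choose $\rho$ with $\rho/2<|y|_D\le\rho$, and argue as in the previous case. Since $m\ge1$, (8) and (9) give

$$|Z|\le24^{m+1}+96(384/\delta)^m\le120(384/\delta)^m.\qquad\square$$

### A.3 Proof of Theorem 5

We first set up a framework that also serves for Theorem 6(ii).

*The ambiguity sets.* Put $\omega=\beta/10$. Let $\Xi$ be a disjoint union of intervals: $\Xi_0$ of length $1-6\omega$, a *source* $D=[0,6]$ with coordinate $c$, and finitely or countably many *sinks*. We write $|\cdot|$ for Lebesgue measure. A distribution belongs to $\mathbb P$ if its Lebesgue density is $1$ on $\Xi_0$, $\omega(1-y^-)$ on $D$ and $\omega y^+$ on the sinks, where

$$0\le y^-\le1,\quad0\le y^+\le\bar y,\quad\int y^-=\int y^+,\quad\int_Dc\,y^-+\int k_i\,y^+\le\eta_0\quad(i=1,\dots,m).\tag{10}$$

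The constants $\bar y,\eta_0>0$ and the bounded functions $k_i\ge0$ are specified below. The last constraints say that $\mathrm E_P[f_i]\le\omega(\eta_0-18)$, where $f_i$ equals $0$ on $\Xi_0$, $-c$ on $D$ and $k_i$ on the sinks.

Choose $P_0\in\mathbb P$ with $y^-$ and $y^+$ small, positive and constant on each interval, so that all inequalities in (10) are strict. Small changes of $y^\pm$ show that Assumption 1 holds. With finitely many sinks, the band on the LR is bounded.

For any event $A$ and any $P\in\mathbb P$,

$$P(A)=|A\cap\Xi_0|+\omega(|A\cap D|+\gamma),\qquad\gamma:=\int_Ay^+-\int_Ay^-\le\min\Big\{\int_Ay^+,\int_{D\setminus A}y^-\Big\}.\tag{11}$$

*Halving.* Suppose that a finite system of pure constraints admits both $A$ and $A'$. Fix finitely many finite measures that are absolutely continuous with respect to Lebesgue measure. We claim that the system admits an event $C$, lying between $A\cap A'$ and $A\cup A'$ up to null sets, on which each of these measures takes the average of its values on $A$ and $A'$.

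The measures of the system are finite on $A\cup A'$, and their singular parts there are carried by one Lebesgue null set $N$. Lyapunov's (1940) theorem states that the range of a finite nonatomic vector measure in $\Re^n$ is convex. Apply it on $A\setminus A'$ and on $A'\setminus A$, to the fixed measures together with the absolutely continuous parts. This gives subsets $E$ and $E'$ that carry exactly half of each measure. Then $C=((A\cap A')\cup E\cup E')\setminus N$ proves the claim.

We apply this to Lebesgue measure on $\Xi_0$, and to $dc$ and $c\,dc$ on $D$ and on each of the finitely many sinks that meet $A\cup A'$. Below, a bar on a parameter of the events denotes its average over $A$ and $A'$.

Suppose that $A\cap D=[0,\tau]$ and $A'\cap D=[0,\tau']$. Let $t,t',s$ satisfy $\max(\tau,\tau')\le\bar t+s\le6$. Then $W=(D\setminus C)\cap[0,\bar t+s]$ satisfies

$$|W|=\bar t-\bar\tau+s,\qquad\int_Wc\,dc=\frac{(t^2-\tau^2)+(t'^2-\tau'^2)}4+\bar ts+\frac{s^2}2-\frac{(t-t')^2}8 .\tag{12}$$

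*The construction.* Every reduction is nonempty, so we may assume $\varepsilon<1/2200$. Put $\zeta=11\varepsilon$. The simplex $\{r\in\Re^m:r_i\ge1/m,\ \sum_ir_i\le2\}$ has volume $1/m!$. Let $\mathcal R$ be a maximal set of its rational points with pairwise $\ell_1$-distances at least $1100\varepsilon$. The closed $\ell_1$-balls of this radius about $\mathcal R$ cover the simplex, and each has volume $(2200\varepsilon)^m/m!$. So $\mathcal R$ has at least $(2200\varepsilon)^{-m}$ points. Let $\mathcal T\subset[4,5]$ be a grid with spacing $\sqrt{2200\varepsilon}$ and at least $(2200\varepsilon)^{-1/2}$ points.

Create a sink $S_{i,\rho}$ of unit length for each $i$ and each coordinate $\rho$ of a point of $\mathcal R$. To obtain one set for all $\varepsilon$, use all rational $\rho\in[1/m,2]$ instead. Put $k_i=1/\rho$ on $S_{i,\rho}$, and $k_i=0$ on $S_{j,\rho}$ for $j\ne i$. Let $\bar y=12$ and $\eta_0=10$.

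For $(r,t)\in\mathcal R\times\mathcal T$, let $R=\sum_ir_i\in[1,2]$. Choose $\tau\in[0,4]$ with

$$\frac{t-\tau}R+\frac{t^2-\tau^2}2=10 .$$

This is possible because the left side is at least $10$ at $\tau=0$ and at most $5.5$ at $\tau=4$. Put $\mu=t-\tau$ and $z=\mu/R$. The equation gives $\mu\ge10/5.5$, so $z\ge1/2$. Let $A(r,t)$ consist of a subinterval of $\Xi_0$ of length $(1-\varepsilon)\beta-\omega t$, the interval $[0,\tau]\subset D$, and the sinks $S_{i,r_i}$.

*These events must be admitted.* Let $A=A(r,t)$, and suppose that $\gamma>\mu$ in (11). Then $\int_\tau^6y^->\mu$. Since $y^-\le1$, we get $\int c\,y^-\ge(t^2-\tau^2)/2=10-z$. By (10), $S_{i,r_i}$ receives $y^+$-mass at most $r_iz$. Hence $\gamma\le Rz=\mu$, a contradiction. Therefore $v(A)\le(1-\varepsilon)\beta$.

*No member admits two of them.* Suppose that one member admits $A(r,t)$ and $A(r',t')$ with $(r,t)\ne(r',t')$. Let $C$ be the event given by halving. Take $y^-=\mathbb 1_W$, with $s=\zeta$ in (12). It has mass $\bar\mu+\zeta\le6$, and

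$$\int c\,y^-\le10-\bar z+6\zeta-(t-t')^2/8 .$$

Let $\rho_i=\max(r_i,r_i')$ and $R^*=\sum_i\rho_i\in[1,4]$. Spread the fraction $\rho_i/R^*$ of this mass uniformly over $C\cap S_{i,\rho_i}$. That set has measure at least $1/2$, so $y^+\le12$. Each of the $m$ constraints in (10) receives the additional term $(\bar\mu+\zeta)/R^*$. Thus (10) holds provided that

$$(1+6R^*)\zeta\le R^*\bar z-\bar\mu+R^*(t-t')^2/8 .\tag{13}$$

The left side of (13) is at most $275\varepsilon$. Moreover,

$$R^*\bar z-\bar\mu=\frac{(R^*-R)z+(R^*-R')z'}2\ge\frac{\|r-r'\|_1}4 .$$

Either $\|r-r'\|_1\ge1100\varepsilon$ or $(t-t')^2\ge2200\varepsilon$, so (13) holds. By (11), the resulting distribution has

$$P(C)=(1-\varepsilon)\beta+\omega\zeta=(1+\varepsilon/10)\beta>\beta .$$

This contradicts the definition of an $\varepsilon$-reduction. The list therefore has at least as many members as $\mathcal R\times\mathcal T$ has points. □

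### A.4 Proof of Theorem 6

(i) The argument adapts Dudley's (1974) approximation of convex bodies. Under the hypothesis, each $F(A,\cdot)$ is convex and $M$-Lipschitz on $\Re^{m+1}$, with $M$ independent of $A$. By Lemma 1(a), the function

$$S(\theta)=F(A,\theta)+F(A^c,\theta)$$

does not depend on $A$. Let $\pi(z)$ minimize $S(\theta)+\|\theta-z\|^2/2$ over $\Lambda$. Take a set of $O(\varepsilon^{-(m+1)/2})$ points that comes within $2\sqrt{\varepsilon\beta}$ of every point of the ball of radius $M+\max_K\|\theta\|$ about $0$. Let $\Theta$ be its image under $\pi$.

Suppose that $v(A)\le\beta$. Let $F_A$ equal $F(A,\cdot)$ on $\Lambda$ and $+\infty$ elsewhere, and let $\theta^*\in K$ minimize it. Choose $p^*\in\partial F(A^c,\theta^*)$, and put $z^*=\theta^*+p^*$. Choose a point $z$ of the finite set with $\|z-z^*\|\le2\sqrt{\varepsilon\beta}$, and let $\theta=\pi(z)$.

By the subdifferential sum rule, $z-\theta=g+p$ with $g\in\partial F_A(\theta)$ and $p\in\partial F(A^c,\theta)$. Monotonicity of subdifferentials gives $\langle p-p^*,\theta-\theta^*\rangle\ge0$. Hence

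$$F(A,\theta)-v(A)\le\langle g,\theta-\theta^*\rangle\le\langle z-z^*-(\theta-\theta^*),\theta-\theta^*\rangle\le\tfrac14\|z-z^*\|^2\le\varepsilon\beta .$$

So (4) holds, and the constraints (6) with $\theta\in\Theta\cap K$ form an $\varepsilon$-reduction. They can be normalized as in (7), since $w_\theta\le\sup T(\xi)$ is integrable.

(ii) Use the framework of Section A.3 with $m$ sinks $S_i=[0,6]$. Put $k_i=mc$ on $S_i$ and $k_i=0$ on the other sinks. Let $\bar y=1/m$ and $\eta_0=8$. This ambiguity set does not depend on $\varepsilon$. We may assume $\varepsilon<1/(13200m)$, and we put $\zeta=11\varepsilon$.

Let $t=(t_0,\dots,t_m)$ range over a grid in $[4,4.4]^{m+1}$ with spacing $\sqrt{192m\zeta}$ and at least $(13200m\varepsilon)^{-(m+1)/2}$ points. For $z\in[0,8]$, define

$$\tau_0=\sqrt{t_0^2-2(8-z)},\qquad\tau_i=\sqrt{t_i^2-2z}\quad(i\ge1),\qquad\mu_j=t_j-\tau_j .$$

By continuity, we can choose $z$ with $\mu_0=\frac1m\sum_{i\ge1}\mu_i$. We have $z/5\le\mu_i\le z/2$ for $i\ge1$, and the same bounds hold for $\mu_0$ with $8-z$ in place of $z$. It follows that $2<z<6$, and so all $\tau_j\le3.92$.

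Let $A(t)$ consist of a subinterval of $\Xi_0$ of length $(1-\varepsilon)\beta-\omega t_0$, the interval $[0,\tau_0]\subset D$, and the intervals $[\tau_i,6]\subset S_i$. If $\gamma>\mu_0$ in (11), then $\int c\,y^-\ge8-z$. By (10), $A(t)\cap S_i$ then receives $y^+$-mass at most $\mu_i/m$, which forces $\gamma\le\mu_0$. Therefore $v(A(t))\le(1-\varepsilon)\beta$.

Suppose that one member admits $A(t)$ and $A(t')$, where $t_j\ne t_j'$ for some $j$. Let $C$ be given by halving. Put $y^-=1$ on $(D\setminus C)\cap[0,\bar t_0+s_0]$ and $y^+=1/m$ on $C\cap S_i\cap[0,\bar t_i+s_i]$, and let both vanish elsewhere. The shifts are $s_0=\zeta$ and

- $s_i=\zeta$ for all $i\ge1$, if $j=0$;
- $s_j=(3m-2)\zeta$ and $s_i=-2\zeta$ for the other $i\ge1$, if $j\ge1$.

All endpoints $\bar t_i+s_i$ lie in $[3.92,6]$, and (12) applies in the same way on the sinks. The masses balance because $s_0=\frac1m\sum_{i\ge1}s_i$.

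In (12), the term $\bar ts+s^2/2$ is at most $6s$ for $0\le s\le1$, and at most $-6\zeta$ for $s=-2\zeta$. Also $(t_j-t_j')^2/8\ge24m\zeta$. If $j=0$, the left side of each constraint in (10) is therefore at most $8+12\zeta-24m\zeta\le8$. If $j\ge1$, that of constraint $j$ is at most $8+6\zeta+18m\zeta-24m\zeta\le8$, and the others are at most $8+6\zeta-6\zeta=8$.

The distribution is thus in $\mathbb P$, and $P(C)=(1-\varepsilon)\beta+\omega\zeta>\beta$. This contradiction shows that every grid point needs its own member. □

## References

Bertsimas, D., M. Sim. 2003. Robust discrete optimization and network flows. *Mathematical Programming*, **98** 49-71.

Breuer, T., I. Csiszár. 2016. Measuring distribution model risk. *Mathematical Finance*, **26** 395-411.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, **10** 227-236.

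Elbassioni, K. 2019. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786.

Goerigk, M., A. Kasperski, P. Zieliński. 2019. Robust two-stage combinatorial optimization problems under convex uncertainty. arXiv:1905.02469.

Heinlein, M., T. Alamo, S. Lucia. 2024. On the risk levels of distributionally robust chance constrained problems. arXiv:2409.01177.

Hu, Z., L. J. Hong, A. M.-C. So. 2013. Ambiguous probabilistic programs. *Optimization Online*.

Jiang, R., Y. Guan. 2016. Data-driven chance constrained stochastic program. *Mathematical Programming*, **158** 291-327.

Kaibel, V., S. Weltge. 2015. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, **154** 407-425.

Lyapunov, A. A. 1940. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, **4** 465-478.

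Poss, M. 2018. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optimization*, **27** 88-102.

Prékopa, A. 2003. Probabilistic programming. In *Stochastic Programming*, A. Ruszczyński and A. Shapiro, eds., Elsevier.

Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer.

Rogers, C. A., G. C. Shephard. 1957. The difference body of a convex body. *Archiv der Mathematik*, **8** 220-233.

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, **48** 337-361.

Şen, B., A. Selvi, J. Pauphilet, D. Kuhn. 2026. Efficient data fusion in distributionally robust optimization. arXiv:2611.34495.

Shapiro, A. 2017. Distributionally robust stochastic programming. *SIAM Journal on Optimization*, **27** 2258-2275.

Stein, S. 1956. The symmetry function in a convex body. *Pacific Journal of Mathematics*, **6** 145-148.

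Tseng, S.-H., E. Bitar, A. Tang. 2016. Random convex approximations of ambiguous chance constrained programs. *IEEE 55th Conference on Decision and Control*, 6210-6215.
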